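# A Short Proof of Strong Lagrange Duality under a Quasirelative Interior Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ, Csetnek and Moldovan proved strong Lagrange duality for a convex-like problem with cone constraints and finite optimal value under three assumptions: the ordering cone spans a dense subspace, Slater's condition holds for its quasirelative interior, and the closed cone generated by the conic extension of the problem is not a linear subspace. We give a short proof of this theorem, whose only outside ingredient is the separation of a point from a closed convex cone. It uses no normal cones and no calculus for the quasirelative interior, and no vertical hyperplane has to be excluded. The same separation gives their characterization of strong duality for solvable problems with additional equality constraints, provided the conic extension is convex.

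**Key Words.** Lagrange duality, quasirelative interior, regularity conditions, convex-like functions, separation of cones.

## 1. Introduction

Slater's condition requires an interior point of the ordering cone, and the positive cones of $l^p$ and $L^p[0,1]$, $1\le p<+\infty$, have none. The *quasirelative interior* of Borwein and Lewis (Ref. 1) is nonempty for these cones, but a Slater condition stated with it does not by itself give strong duality. Boţ, Csetnek and Moldovan (Ref. 2) showed that, for convex-like problems, strong duality does follow if the ordering cone spans a dense subspace and a further condition is imposed on the conic extension. This is their main result, Theorem 4.1 in Ref. 2.

Related theorems in locally convex spaces were given by Boţ, Csetnek and Wanka (Ref. 3) and, for general perturbation functions, by Boţ and Csetnek (Ref. 4). Later work includes that of Flores-Bazán and Mastroeni (Ref. 5) and of Zălinescu (Ref. 6).

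In this note we prove the theorem of Ref. 2 under its original hypotheses, directly from the definitions. The proofs in Refs. 2 and 4 first produce some supporting hyperplane and then show that it is not vertical. We show instead that the point $(1,0)$ lies outside the closed cone generated by the conic extension, because otherwise this cone would be the whole space. Separating this particular point gives the Lagrange multiplier at once.

Section 2 fixes the notation and states the separation theorem. Section 3 introduces the problem and describes the earlier proofs. Section 4 contains the new proof and a consequence for equality constraints.

## 2. Preliminaries

Let $W$ be a real separated locally convex space, for instance a normed space, with origin $O_W$ and topological dual $W^*$. We write $\operatorname{co}U$ and $\operatorname{cl}U$ for the convex hull and the closure of $U\subseteq W$, and put $\operatorname{cone}U=\bigcup_{t\ge0}tU$ and $\mathbb R_+=[0,+\infty)$. All cones contain the origin.

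**Definition 2.1.** (Ref. 1) A point $u$ of a convex set $U\subseteq W$ belongs to the *quasirelative interior* $\operatorname{qri}U$ if $\operatorname{cl}\operatorname{cone}(U-u)$ is a linear subspace of $W$.

If $U$ is nonempty and convex, then $\operatorname{cone}U$ is a convex cone containing $U\cup\{O_W\}$, so it equals $\operatorname{cone}\operatorname{co}(U\cup\{O_W\})$. Hence $\operatorname{cl}\operatorname{cone}U$ is a closed convex cone, and

$$O_W\notin\operatorname{qri}\operatorname{co}(U\cup\{O_W\})\iff \operatorname{cl}\operatorname{cone}U\text{ is not a linear subspace}.\tag{1}$$

We use the Hahn–Banach theorem in the following form.

**Theorem 2.1.** (cf. Ref. 7, Theorem 3.4) *If $K\subseteq W$ is a closed convex cone and $w\in W\setminus K$, then some $\varphi\in W^*$ satisfies $\varphi\le0$ on $K$ and $\varphi(w)=1$.*

Indeed, strict separation gives $\sup\varphi(K)<\varphi(w)$. The supremum is $0$ because $K$ is a cone, and it remains to rescale $\varphi$.

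## 3. Revisiting the Earlier Proofs

### 3.1. The Problem and Its Dual

Let $S$ be a nonempty set, $Y$ a real separated locally convex space (in Ref. 2, a normed space) and $C\subseteq Y$ a convex cone. Let $f:S\to\mathbb R$ and $g:S\to Y$ be such that $(f,g)$ is *convex-like*, which means that $(f,g)(S)+\mathbb R_+\times C$ is convex. We consider

$$(\mathrm P)\qquad \inf\{f(x):x\in S,\ g(x)\in-C\},$$

assumed feasible, and its Lagrange dual

$$(\mathrm{D_L})\qquad \sup_{\lambda\in C^*}\ \inf_{x\in S}\,[f(x)+\langle\lambda,g(x)\rangle],$$

where $C^*=\{\lambda\in Y^*:\langle\lambda,y\rangle\ge0\ \ \forall y\in C\}$.

Since $\langle\lambda,g(x)\rangle\le0$ for feasible $x$ and $\lambda\in C^*$, the optimal values satisfy $v(\mathrm{D_L})\le v(\mathrm P)$. *Strong duality* means that they are equal and $(\mathrm{D_L})$ has an optimal solution. If $v(\mathrm P)=-\infty$, this holds trivially. We therefore assume that $v:=v(\mathrm P)$ is finite, but not that it is attained.

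The *conic extension* of (P) is the nonempty convex set

$$\mathcal E=\{(v-f(x)-\alpha,\,-g(x)-y):x\in S,\ \alpha\ge0,\ y\in C\}.$$

### 3.2. The Route through a Supporting Hyperplane

The proof in Ref. 2 begins by showing that $\operatorname{qri}\mathcal E\neq\emptyset$. This takes Lemmas 2.1, 3.2 and 4.1 there, together with the normal cone descriptions and calculus rules of Propositions 2.1–2.3. A separation theorem of Cammaroto and Di Bella (Ref. 8) then yields a nonzero pair $(\theta,\lambda)$. Finally, the cases $\theta<0$ and $\theta=0$ are excluded, the second by another normal cone argument.

The shortest earlier proof that we have examined is that of Theorem 10 in Ref. 4. It does not need $\operatorname{qri}\mathcal E\ne\emptyset$, but it follows the same plan. A separation theorem for the quasirelative interior (Theorem 7 there) gives a nonzero pair. The wrong sign of its scalar component is excluded by a limit argument, and the value zero by a density argument. To reach the Slater-type statement of Ref. 2, one also needs a lemma on the quasi interior (Lemma 6 there).

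In the proof below, one inclusion between sets replaces these auxiliary results and both exclusions.

## 4. The Strong Duality Theorem

### 4.1. The Problem with Cone Constraints

We keep the assumptions of Subsection 3.1.

**Theorem 4.1.** (Ref. 2, Theorem 4.1) *Assume that $\operatorname{cl}(C-C)=Y$, that $g(\bar x)\in-\operatorname{qri}C$ for some $\bar x\in S$, and that*

$$(0,O_Y)\notin\operatorname{qri}\operatorname{co}(\mathcal E\cup\{(0,O_Y)\}).$$

*Then strong duality holds for* (P) *and* $(\mathrm{D_L})$.

**Proof.** Put $K=\operatorname{cl}\operatorname{cone}\mathcal E$ and $D=-g(\bar x)-C$. By (1), the closed convex cone $K$ is not a linear subspace. As $-g(\bar x)\in\operatorname{qri}C$, the set $D$ contains $O_Y$ and $\operatorname{cl}\operatorname{cone}D$ is a closed linear subspace. This subspace contains $D-D=C-C$, so it is $Y$.

Suppose that $(1,O_Y)\in K$. Adding nonnegative multiples of this point to $(-\infty,v-f(\bar x)]\times D\subseteq\mathcal E$, we get $\mathbb R\times D\subseteq K$. Hence

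$$K\supseteq\operatorname{cl}\operatorname{cone}(\mathbb R\times D)=\mathbb R\times\operatorname{cl}\operatorname{cone}D=\mathbb R\times Y,$$

and $K$ is a linear subspace, a contradiction.

Thus $(1,O_Y)\notin K$. By Theorem 2.1, some continuous linear functional is nonpositive on $K$ and equals $1$ at $(1,O_Y)$. It has the form $(r,y)\mapsto r+\langle\lambda,y\rangle$ with $\lambda\in Y^*$, and its nonpositivity on $\mathcal E$ gives

$$v\le f(x)+\langle\lambda,g(x)\rangle+\langle\lambda,y\rangle,\qquad\forall x\in S,\ \forall y\in C.$$

So $\lambda$ is bounded below on the cone $C$, whence $\lambda\in C^*$. Taking $y=O_Y$ shows that the dual objective at $\lambda$ is at least $v$. Since $v(\mathrm{D_L})\le v$, the proof is complete. $\square$

**Corollary 4.1.** (Ref. 2, Corollary 4.1) *If* (P) *has an optimal solution, the last hypothesis of Theorem 4.1 can be written as $(0,O_Y)\notin\operatorname{qri}\mathcal E$.*

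**Proof.** In this case $(0,O_Y)\in\mathcal E$, so $\operatorname{co}(\mathcal E\cup\{(0,O_Y)\})=\mathcal E$. $\square$

**Remark 4.1.** (a) The argument also covers the more general setting of Ref. 4. Replace the first two hypotheses by $\operatorname{cl}\operatorname{cone}(g(S)+C)=Y$ and take $D=-g(S)-C$. Then $O_Y\in D$ by feasibility, and for each $y\in D$ the set $\mathcal E$ contains a half-line $(-\infty,r_y]\times\{y\}$. The last two paragraphs of the proof therefore apply as before. For a proper perturbation function $\Phi$ on $X\times Y$, the choice $S=\operatorname{dom}\Phi$, $f=\Phi$, $g(x,y)=y$ and $C=\{O_Y\}$ gives Theorem 10 in Ref. 4 under its condition $(RC_6^\Phi)$.

(b) The individual ingredients have precedents. The equivalence (1) is in Remark 4.1 of Ref. 2. The equality $\operatorname{cl}\operatorname{cone}D=Y$ is an instance of Lemma 6(ii) in Ref. 4; see also Ref. 9. For solvable problems, Theorem 3.1 in Ref. 2 characterizes strong duality by $(1,O_Y)\notin K$, although this criterion is not used there to prove Theorem 4.1. The second paragraph of our proof is a geometric form of the classical fact that a lower semicontinuous convex function taking the value $-\infty$ has no finite value (cf. Ref. 10, Section 7). Our contribution is the direct verification of the criterion from the hypotheses of the theorem.

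(c) As we recall them, Ref. 5 gives the same criterion for nonconvex problems, using the convex hull of $\mathcal E$, and Ref. 6 obtains results of this type from the subdifferentiability of a function associated with a set of epigraph type. We did not have the full texts of these two papers, and the comparison in Subsection 3.2 does not extend to them.

### 4.2. The Problem with Cone and Equality Constraints

Now let $Y$ and $Z$ be real normed spaces and $h:S\to Z$. Adding the constraint $h(x)=O_Z$ to (P) gives a problem $(\mathrm{P^e})$. This is (P) for the data $Y\times Z$, $C\times\{O_Z\}$ and $(g,h)$, and its dual variables range over $C^*\times Z^*$. Denote its conic extension by $\mathcal E^e$ and the origin of $\mathbb R\times Y\times Z$ by $O$.

The *contingent cone* $T_U(O)$ of a set $U$ consists of all limits of sequences $\beta_nu_n$ with $\beta_n>0$, $u_n\in U$ and $u_n\to O$. If $U$ is convex and contains $O$, then $T_U(O)=\operatorname{cl}\operatorname{cone}U$ (Ref. 11).

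**Corollary 4.2.** (cf. Ref. 2, Theorem 3.1) *Let $x_0$ be an optimal solution of $(\mathrm{P^e})$, and assume that $\mathcal E^e$ is convex. Then strong duality holds if and only if $T_{\mathcal E^e}(O)$ contains no point $(t,O_Y,O_Z)$ with $t>0$. In this case every dual optimal solution $(\lambda,\mu)$ satisfies $\langle\lambda,g(x_0)\rangle=0$.*

**Proof.** Since $O\in\mathcal E^e$, the condition says that $(1,O_Y,O_Z)\notin K:=\operatorname{cl}\operatorname{cone}\mathcal E^e$. The last paragraph of the proof of Theorem 4.1 then gives strong duality.

Conversely, let strong duality hold with dual solution $(\lambda,\mu)$. The functional $(r,y,z)\mapsto r+\langle\lambda,y\rangle+\langle\mu,z\rangle$ is nonpositive on $\mathcal E^e$, hence on $K$, so $(1,O_Y,O_Z)\notin K$. Finally, $f(x_0)\le f(x_0)+\langle\lambda,g(x_0)\rangle\le f(x_0)$. $\square$

The set $\mathcal E^e$ is convex if, for instance, $S$ and $f$ are convex, $g$ is $C$-convex and $h$ is affine. In Ref. 2 its convexity is used as if it followed from $(f,g)$ being convex-like and $h$ affine. The next example shows that it has to be assumed separately. This does not affect Theorem 4.1.

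**Example 4.1.** Take $S=Y=Z=\mathbb R$, $C=\mathbb R_+$, $f(x)=-x^2$, $g(x)=0$ and $h(x)=x$. The set $(f,g)(S)+\mathbb R_+\times C=\mathbb R\times\mathbb R_+$ is convex, and $x_0=0$ is optimal with value $0$. We have

$$\mathcal E^e=\{(x^2-\alpha,-y,-x):x\in\mathbb R,\ \alpha\ge0,\ y\ge0\}.$$

If $(t,0,0)\in T_{\mathcal E^e}(O)$, then the corresponding sequences satisfy $x_n\to0$ and $\beta_nx_n\to0$, so $t\le\lim_n\beta_nx_n^2=0$. The condition on the contingent cone therefore holds. However, $\inf_x(-x^2+\mu x)=-\infty$ for every $\mu\in\mathbb R$, so strong duality fails.
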